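\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}

\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\R}{\mathbb{R}}
\numberwithin{equation}{section}

\title[Observability for time dependent harmonic oscillators]{A short proof of Waters' observability estimate for time dependent harmonic oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Waters proved an approximate observability estimate for time dependent harmonic oscillators observed outside a bounded domain, for initial data close to a positive sum of Gaussians centered near the origin. We prove this estimate in a few lines by pairing the equation with one fixed test function. The proof needs no parametrix, no uncertainty principle and no condition on the Hamiltonian flow, and for these data it works on every nonempty open observation set. A separate elementary argument treats observation sets containing the exterior of a slab. It removes the condition on the centers and, when the coefficient of $-\Delta$ is bounded below by a positive constant, gives exact observability for all $L^2$ data in any positive time.
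\end{abstract}

\maketitle

\textbf{MSC classes:} 35Q41, 93B07

\section{Introduction}

On a bounded domain, observability for the Schr\"odinger equation goes back to Lebeau \cite{lebeau}, who obtained it under the Geometric Control Condition. In $\R^d$, observable sets for confining potentials which do not depend on time are studied in \cite{HWW,MPS,prouff}. This paper concerns the non-autonomous equation
\begin{align}\label{eq}
&i\partial_tu=\left(-\kappa_1(t)\Delta+\kappa_2(t)|x|^2\right)u, \quad 0<t\leq T,\quad x\in\R^d,\\
&u(0,x)=u_0(x),\nonumber
\end{align}
with real continuous coefficients. The equation is \emph{observable} from a set $\omega\subset\R^d$ if all solutions satisfy
\begin{align}\label{exact}
\|u_0\|_{L^2(\R^d)}\leq C_T\|u\|_{L^2((0,T)\times\omega)}.
\end{align}
Let $\omega$ be the exterior of a bounded domain. The main theorem of Waters \cite[Theorem 3]{waters} is the \emph{approximate observability} estimate
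\begin{align}\label{obs}
\|u_0\|_{L^2(\R^d)}-\eta\leq C_T\left(\|u\|_{L^2((0,T)\times\omega)}+T\eta\right)
\end{align}
for data within $L^2$ distance $\eta$ of a sum $\sum c_ne^{-|x+a_n|^2}$ with positive coefficients and centers clustered at the origin. A companion result \cite[Theorem 4]{waters} treats centers far from the origin. The proof of the main theorem in \cite{waters} represents the propagator as a Fourier integral operator, solves a Riccati system for its phase, and propagates each Gaussian. The resulting wavepackets are complex and may cancel. This is controlled with lower bounds for the complementary error function, a Taylor expansion in the spacing of the centers, and the Diaz--Metcalf inequality.

A second route to \eqref{obs} passes through the uncertainty principles of Amrein and Berthier \cite{AB} and of Nazarov \cite{nazarov,jaming}. Combined with an explicit kernel, they give \eqref{exact} outside a ball. This was done by Wang, Wang and Zhang \cite{WWZ} for the free equation and by Huang, Wang and Wang \cite[Theorem 1.3]{HWW} for the simple harmonic oscillator. D'Ancona and Fiorletta \cite{DF} prove inequalities of the same type by a compactness method, including one for metaplectic operators. For $\kappa_1>0$ these results can be carried over to \eqref{eq} by the generalized Mehler formula \cite{PS}, or by a change of time and the lens transform \cite{carles}. This route requires both a representation of the propagator and an uncertainty principle.

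Our main observation is that the theorem of Waters requires neither. Fix a bump function $\psi\geq0$ supported in $\omega$. At time zero the Gaussians cannot cancel, so the pairing of their sum with $\psi$ is at least a fixed multiple of its norm. By the equation and conservation of mass, this pairing changes at a bounded rate. It therefore stays large for a short time, and a short time is all that \eqref{obs} needs. Section \ref{sec:short} contains the whole proof.

Sections \ref{sec:lemmas} and \ref{sec:general} remove the restrictions on the data when $\omega$ contains the exterior of a slab, again without a formula for the propagator. They combine two classical devices. The first is that translation along a Hamiltonian trajectory maps solutions to solutions \cite[Chapter 4]{folland}. Knutsen \cite{knutsen} uses this covariance, in terms of the Wigner distribution, to prove uniqueness theorems of Hardy type. The second is the splitting of $1$ into a multiple of $z^\ell$ and a multiple of $(1-z)^\ell$, familiar from the construction of Daubechies' wavelets \cite[Section 6.1]{daubechies}. It produces a sum of high frequencies which is nearly constant on an interval, an effect of the same kind as superoscillation \cite{berry}. The passage from observation at two times to observation on a time interval follows \cite{WWZ,HWW}.

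\section{Background and Main Theorems}

\subsection{Time dependent quadratic operators}
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\R^d)$, and $\|\cdot\|_\omega$ for the norm of $L^2(\omega)$. Throughout, $0<T<\infty$, the functions $\kappa_1,\kappa_2$ are real and continuous on $[0,T]$, and $K>0$ is a constant with
\begin{align*}
|\kappa_1(t)|\leq K,\qquad |\kappa_2(t)|\leq K,\qquad 0\leq t\leq T.
\end{align*}
Set $L(t)=-\kappa_1(t)\Delta+\kappa_2(t)|x|^2$ and
\begin{align*}
B=\{f\in L^2(\R^d):\ x^\alpha\partial^\beta f\in L^2(\R^d)\ \text{for}\ |\alpha+\beta|\leq2\},
\end{align*}
with its natural Hilbert norm. The only result which our proofs take from the literature is well-posedness \cite[Theorem 1.2]{PS}: for each $u_0\in B$, equation \eqref{eq} has a unique solution in $C([0,T];B)\cap C^1([0,T];L^2(\R^d))$. These are called $B$-valued solutions, and they are the solutions considered in \cite{waters}.

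Since $L(t)$ is symmetric on $B$, the inner product of two $B$-valued solutions is independent of $t$. Hence $u_0\mapsto u(t)$ extends to a linear isometry of $L^2(\R^d)$, which defines the solution for all $L^2$ data.

\subsection{Statement of the Main Theorems}

\begin{defn}\label{class}
Let $0<\rho\leq\infty$ and $\eta\geq0$. The class $\mathcal{A}(\rho,\eta)$ consists of all $u_0\in L^2(\R^d)$ such that $\|u_0-g\|\leq\eta$ for some finite sum
\begin{align}\label{g}
g(x)=\sum_nc_ne^{-|x+a_n|^2},\qquad c_n\geq0,\quad a_n\in\R^d,\quad |a_n|\leq\rho.
\end{align}
\end{defn}

Every function which is admissible with error $\eta$ in the sense of \cite[Definition 3]{waters} belongs to $\mathcal{A}(\infty,\eta)$.

\begin{thm}\label{main}
Let $\omega\subset\R^d$ be open and nonempty, and let $0<\rho<\infty$. There is a constant $C_T$, depending only on $\omega$, $\rho$, $K$ and $T$, such that \eqref{obs} holds for every $\eta\geq0$ and every solution of \eqref{eq} with $u_0\in\mathcal{A}(\rho,\eta)$.
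\end{thm}

\begin{rem}
The case $\rho=1$ contains \cite[Theorem 3]{waters}. There $\omega=\R^d\setminus\overline\Omega$ with $\Omega$ bounded, and $a_n=\varepsilon n$ with $|n|\leq N$ and $\varepsilon$ sufficiently small. Here any $\varepsilon\leq1/N$ will do, which is a weaker requirement.\footnote{The smallness condition is displayed in the proof of \cite[Lemma 8]{waters}. Its left side must be read with the factor $\varepsilon N$ which it carries in \cite[Section 7]{waters}. At $t=0$ it then implies $\varepsilon N\sqrt{2\pi}(N+1)\leq\frac12\int_0^\infty e^{-2r^2}\,dr$, so $\varepsilon N<1$. Theorem \ref{centers} below needs no condition on $\varepsilon$ at all.} Our constant is independent of $N$, $\varepsilon$, $\eta$ and the $c_n$. We do not use the assumptions of \cite{waters} that the Hamiltonian flow is non-zero, that $\kappa_2\geq0$, or that $\kappa_1$ is positive and $C^1$.
\end{rem}

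The next two theorems concern the exterior of a slab,
\begin{align*}
E=\{x\in\R^d:\ |x_1|>R\},\qquad R>0.
\end{align*}
The exterior of any bounded domain contains such a set. The first theorem allows arbitrary centers, so it contains both Theorem 3 and Theorem 4 of \cite{waters}.

\begin{thm}\label{centers}
Let $\omega\supset E$ be measurable. There is a constant $C_T$, depending only on $R$, $K$ and $T$, such that \eqref{obs} holds for every $\eta\geq0$ and every solution of \eqref{eq} with $u_0\in\mathcal{A}(\infty,\eta)$.
\end{thm}

\begin{thm}\label{alldata}
Let $\omega\supset E$ be measurable, assume $\kappa_1\geq k>0$ on $[0,T]$, and put $\tau=\min\{T/2,1/(4K)\}$. Then for every $u_0\in L^2(\R^d)$ the solution of \eqref{eq} satisfies
\begin{align*}
\|u_0\|\leq\frac{81}{\sqrt\tau}\exp\left(\frac{36R^2}{k\tau}\right)\|u\|_{L^2((0,T)\times\omega)}.
\end{align*}
\end{thm}

\begin{rem}
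Apart from its numerical constants, Theorem \ref{alldata} can also be obtained by the second route described in the introduction, so our contribution to it is the elementary proof. Unlike the first two theorems, it fails for $\kappa_1\equiv0$, when $|u(t,x)|=|u_0(x)|$.
\end{rem}

\section{Proof of Theorem \ref{main}, Pairing with a Test Function}\label{sec:short}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $\psi\in C_c^\infty(\omega)$ with $\psi\geq0$ and $\|\psi\|=1$, and define the positive numbers
\begin{align*}
m=\left(\frac2\pi\right)^{d/4}\int_{\R^d}e^{-(|x|+\rho)^2}\psi(x)\,dx,\qquad M=K\left(\|\Delta\psi\|+\big\||x|^2\psi\big\|\right).
\end{align*}
Let $g$ be as in Definition \ref{class}, and let $v$ be the solution with $v(0)=g\in B$. Each Gaussian in \eqref{g} is at least $e^{-(|x|+\rho)^2}$ and has norm $(\pi/2)^{d/4}$. Since $c_n\geq0$, the triangle inequality gives
\begin{align*}
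\langle g,\psi\rangle\geq m\left(\frac\pi2\right)^{d/4}\sum_nc_n\geq m\|g\|.
\end{align*}
By the equation and conservation of mass,
\begin{align*}
\left|\frac{d}{dt}\langle v(t),\psi\rangle\right|=|\langle v(t),L(t)\psi\rangle|\leq M\|g\|.
\end{align*}
Hence $\|v(t)\|_\omega\geq|\langle v(t),\psi\rangle|\geq(m-Mt)\|g\|$. With $A=2/m$ and $\tau=\min\{T,m/(2M)\}$ we obtain
\begin{align}\label{fixedtime}
\|g\|\leq A\|v(t)\|_\omega,\qquad 0\leq t\leq\tau.
\end{align}
Since $\|u(t)-v(t)\|=\|u_0-g\|\leq\eta$, it follows that $\|u_0\|-\eta\leq A(\|u(t)\|_\omega+\eta)$ for these $t$. Averaging over $(0,\tau)$ and applying the Cauchy--Schwarz inequality gives
\begin{align*}
\|u_0\|-\eta\leq A\left(\tau^{-1/2}\|u\|_{L^2((0,T)\times\omega)}+\eta\right).
\end{align*}
Thus \eqref{obs} holds with $C_T=A\max\{\tau^{-1/2},T^{-1}\}$.
\end{proof}

\section{The Fourier Transform of the Density}\label{sec:lemmas}

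The two lemmas of this section are used only for Theorems \ref{centers} and \ref{alldata}. The first expresses the Fourier transform of $|u(s)|^2$ through the solution at a nearby time. We write $e_1=(1,0,\dots,0)$.

\begin{lem}\label{transport}
Let $s,t\in[0,T]$ with $|t-s|\leq1/(4K)$, and let $\xi>0$. There are real numbers $p,q$ with
\begin{align*}
p\geq\frac\xi2,\qquad |q|\geq\xi\,|t-s|\min_{[0,T]}\kappa_1,
\end{align*}
such that every solution of \eqref{eq} with $u_0\in L^2(\R^d)$ satisfies
\begin{align}\label{identity}
\left|\int_{\R^d}e^{i\xi x_1}|u(s,x)|^2\,dx\right|=\left|\int_{\R^d}e^{ipx_1}u(t,x-qe_1)\overline{u(t,x)}\,dx\right|.
\end{align}
\end{lem}

\begin{proof}
Let $(q(r),p(r))$, $0\leq r\leq T$, solve Hamilton's equations
\begin{align*}
q'=2\kappa_1p,\qquad p'=-2\kappa_2q,\qquad q(s)=0,\quad p(s)=\xi.
\end{align*}
We show that $q(t)$ and $p(t)$ have the required properties. By density it suffices to prove \eqref{identity} for $u_0\in B$. Put
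\begin{align*}
w(r,x)=e^{i\theta}u(r,x-q(r)e_1),\qquad \theta=p(r)x_1-\tfrac12p(r)q(r).
\end{align*}
Since $q$ and $p$ are $C^1$, the function $w$ lies in $C([0,T];B)\cap C^1([0,T];L^2(\R^d))$. We have $\partial_r\theta=-2\kappa_2qx_1+\kappa_2q^2-\kappa_1p^2$. With $u$ and its derivatives evaluated at $(r,x-qe_1)$, this gives
\begin{align*}
i\partial_rw&=e^{i\theta}\left(-\kappa_1\Delta u+\kappa_2|x-qe_1|^2u-iq'\partial_{x_1}u-(\partial_r\theta)u\right)\\
&=e^{i\theta}\left(-\kappa_1\left(\Delta u+2ip\,\partial_{x_1}u-p^2u\right)+\kappa_2|x|^2u\right)=L(r)w.
\end{align*}
So $w$ is a $B$-valued solution and $\langle w(s),u(s)\rangle=\langle w(t),u(t)\rangle$. Taking absolute values gives \eqref{identity}.

Let $\mu$ be the maximum of $|p|$ on the interval between $s$ and $t$. On this interval Hamilton's equations give first $|q|\leq\mu/2$ and then $|p-\xi|\leq\mu/4$. Thus $\mu\leq4\xi/3$, and $p\geq2\xi/3\geq\xi/2$ throughout. If $\min\kappa_1>0$, then $q'\geq\xi\min\kappa_1$ on the interval, which gives the bound on $|q(t)|$. Otherwise that bound is trivial.
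\end{proof}

The second lemma says that a density whose Fourier transform is small at high frequencies cannot be concentrated in a slab.

\begin{lem}\label{binomial}
For every $f\in L^2(\R^d)$ and every integer $\ell\geq1$,
\begin{align*}
\|f\|^2\leq3\cdot9^\ell\left(\|f\|_E^2+\sup_{\xi\geq\ell/(8R)}\left|\int_{\R^d}e^{i\xi x_1}|f(x)|^2\,dx\right|\right).
\end{align*}
\end{lem}

\begin{proof}
In the binomial expansion of $1=(z+(1-z))^{2\ell}$, keep the terms divisible by $z^\ell$:
\begin{align*}
P(z)=\sum_{j=\ell}^{2\ell}\binom{2\ell}{j}z^j(1-z)^{2\ell-j}=\sum_{j=\ell}^{2\ell}b_jz^j,\qquad \sum_j|b_j|\leq(1+2)^{2\ell}=9^\ell.
\end{align*}
Put $z=e^{ix_1/(8R)}$. If $|x_1|\leq R$, then $|1-z|\leq1/8$. Every discarded term contains the factor $(1-z)^\ell$, so $|1-P(z)|\leq4^\ell8^{-\ell}\leq1/2$ for these $x$. As $|P(z)|\leq9^\ell$ for all $x$, we have on the whole of $\R^d$
\begin{align*}
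1\leq2\Re\sum_{j=\ell}^{2\ell}b_je^{ijx_1/(8R)}+3\cdot9^\ell\,\mathbf{1}_E(x).
\end{align*}
Multiply by $|f(x)|^2$ and integrate.
\end{proof}

\section{Proof of Theorems \ref{centers} and \ref{alldata}}\label{sec:general}

\begin{proof}[Proof of Theorem \ref{centers}]
Let $g$ be as in Definition \ref{class}, and let $v$ be the solution with $v(0)=g$. By the identity
\begin{align*}
|x+a|^2+|x+b|^2=2\left|x+\tfrac{a+b}2\right|^2+\tfrac12|a-b|^2,
\end{align*}
the product $g(x-qe_1)g(x)$ is a combination of translates of $e^{-2|x|^2}$ with nonnegative coefficients. Each translate $h$ satisfies $|\int e^{ipx_1}h\,dx|=e^{-p^2/8}\int h\,dx$. Therefore, for all real $p$ and $q$,
\begin{align*}
\left|\int_{\R^d}e^{ipx_1}g(x-qe_1)g(x)\,dx\right|\leq e^{-p^2/8}\int_{\R^d}g(x-qe_1)g(x)\,dx\leq e^{-p^2/8}\|g\|^2.
\end{align*}
Let $0\leq s\leq\tau=\min\{T,1/(4K)\}$. Lemma \ref{transport} with $t=0$ gives
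\begin{align*}
\left|\int_{\R^d}e^{i\xi x_1}|v(s,x)|^2\,dx\right|\leq e^{-\xi^2/32}\|g\|^2,\qquad \xi>0.
\end{align*}
Choose $\ell$, depending only on $R$, so large that $3\cdot9^\ell e^{-\ell^2/(2048R^2)}\leq1/2$. Lemma \ref{binomial} applied to $v(s)$ then gives $\|g\|^2\leq6\cdot9^\ell\|v(s)\|_E^2$. Thus \eqref{fixedtime} holds with $A=3^{\ell+1}$, and \eqref{obs} follows from it as in Section \ref{sec:short}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{alldata}]
Let $\ell=\lceil16R^2/(k\tau)\rceil$, $0\leq s\leq\tau$ and $\xi\geq\ell/(8R)$. Apply Lemma \ref{transport} with $t=s+\tau$. Then $|q|\geq\xi k\tau\geq2R$, so for almost every $x$ at least one of the points $x$ and $x-qe_1$ lies in $E$. By \eqref{identity} and the Cauchy--Schwarz inequality,
\begin{align*}
\left|\int_{\R^d}e^{i\xi x_1}|u(s,x)|^2\,dx\right|\leq2\|u_0\|\,\|u(s+\tau)\|_E.
\end{align*}
Now apply Lemma \ref{binomial} to $u(s)$. Since $\|u(s)\|_E\leq\|u(s)\|=\|u_0\|$, we find
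\begin{align*}
\|u_0\|\leq6\cdot9^\ell\left(\|u(s)\|_E+\|u(s+\tau)\|_E\right).
\end{align*}
Integration over $0<s<\tau$ yields
\begin{align*}
\tau\|u_0\|\leq6\cdot9^\ell\int_0^{2\tau}\|u(s)\|_E\,ds\leq9^{\ell+1}\sqrt\tau\,\|u\|_{L^2((0,T)\times\omega)},
\end{align*}
because $2\tau\leq T$ and $6\sqrt2<9$. Finally $9^{\ell+1}\leq81\exp(36R^2/(k\tau))$, since $16\log9<36$.
\end{proof}

\section{Applications}

We return to the models of \cite[Section 7]{waters}. Let $\omega=\R^d\setminus\overline\Omega$, where $\Omega\subset\{|x|<R\}$.

\begin{example}[The harmonic oscillator]
For $\kappa_1=\kappa_2=1/2$, the condition on the flow in \cite{waters} requires $T<\pi/2$. Theorems \ref{main}--\ref{alldata} apply for every $T$. Taking $k=K=1/2$ and $T_1=\min\{T,1\}$, we obtain \eqref{exact} for all $L^2$ data with
\begin{align*}
C_T=115\,T_1^{-1/2}e^{144R^2/T_1}.
\end{align*}
This recovers \cite[Theorem 1.3]{HWW}, with numerical constants independent of the dimension.
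\end{example}

\begin{example}[The Caldirola--Kanai oscillator]
Let $\kappa_1(t)=e^{-2at}/2$ and $\kappa_2(t)=\sigma^2e^{2at}/2$, with $a>0$ and $\sigma$ real. The three theorems apply with
\begin{align*}
k=\tfrac12e^{-2aT},\qquad K=\tfrac12\max\{1,\sigma^2e^{2aT}\}.
\end{align*}
The trajectories need not be computed, and the sign of $\sigma^2-a^2$ plays no role. The same holds for the power law Hamiltonians of \cite{waters}, whose coefficients are continuous with $\kappa_1>0$ on $[0,T]$.
\end{example}

\section{Conclusions}

For data near a positive Gaussian sum with centers in a fixed ball, approximate observability follows from positivity at time zero and conservation of mass. The approximation theorem and the parametrix of \cite[Theorems 1 and 2]{waters}, which we have neither used nor reproved, are not needed for it. If $\kappa_1$ is bounded below by a positive constant, as is assumed in \cite{waters}, then observation outside a bounded domain requires no restriction on the $L^2$ data and no error term.

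\end{document}
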